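# Deflation, Kernel Sums, and Regression in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper breaks the $1/\epsilon$ barrier for evaluating Gaussian kernel sums in high dimension. Given $n$ weighted points and $n$ queries in $\mathbb R^d$, we compute all the sums to additive error $\epsilon$ in time $\tilde O(nd/\epsilon^{0.814})$. Nothing is assumed about the diameter, the bandwidth, or the sparsity of the kernel matrix. For larger inputs the exponent tends to $2/3$. Three consequences follow. Kernel densities of size at least $\mu$ can be estimated to relative error $\epsilon$ in amortized time sublinear in both $1/\epsilon$ and $1/\mu$. Any Gaussian kernel matrix can be approximately applied to any vector in time $\tilde O(dn^{1.814})$. Gaussian kernel ridge regression with constant regularization and accuracy takes time $\tilde O(dn^{1.914})$. The bound for sums extends to the common radial kernels and to analytic functions of the dot product.

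## 1 Introduction

Much of the running time of kernel methods is spent on one operation. We are given points $x_1,\ldots,x_n\in\mathbb R^d$ and weights with $\|w\|_1=1$, and we must evaluate
$$F(q)=\sum_{i=1}^n w_iK(x_i,q)$$
at many queries $q$, up to an additive error $\epsilon$. The main example is the Gaussian kernel $K(x,q)=\exp(-\|x-q\|^2)$. In low dimension the fast Gauss transform (Greengard and Strain, 1991) solves the problem, but its cost is exponential in $d$. We are concerned with methods that are polynomial in $d$.

Random sampling and random Fourier features (Rahimi and Recht, 2007) both cost $O(d/\epsilon^2)$ per query. Mahabadi, Silwal and Wagner (2026) recently reduced this to $\tilde O(d+1/\epsilon^2)$. The best dependence on $\epsilon$ comes from discrepancy. Phillips and Tai (2020) replace the data by a coreset of $\tilde O(\sqrt d/\epsilon)$ points. Coresets cannot improve this exponent, since out of $1/(2\epsilon)$ distant points every one must be kept. To our knowledge, no other method was known to improve it on arbitrary inputs, even with all queries given in advance. In particular, $n$ queries took quadratic time at $\epsilon=1/n$, the accuracy at which a single data point becomes visible.

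We resolve this problem by giving an algorithm that costs $\tilde O(d/\epsilon^{0.814})$ per data point and per query. When $d=n^{o(1)}$, it is truly subquadratic for all $\epsilon\ge n^{-1.22}$. Some restriction on $\epsilon$ is to be expected. Under the strong exponential time hypothesis, the exponent of the running time must approach $2$ for $\epsilon=n^{-C}$ as $C$ grows (Aggarwal and Alman, 2022; see also Backurs, Indyk and Schmidt, 2017). Aggarwal and Alman also give fast algorithms, for $d=O(\log n)$ and squared diameter at most a small multiple of $\log n$.

The first application is density estimation with relative error $\epsilon$, for queries with $F(q)\ge\mu$. Coresets answer in time about $1/(\epsilon\mu)$. Hashing is sublinear in $1/\mu$ but quadratic in $1/\epsilon$ (Charikar and Siminelakis, 2017; Charikar, Kapralov, Nouri and Siminelakis, 2020). Charikar, Kapralov and Waingarten (2024) combined the two advantages for polynomially decaying kernels, which left the Gaussian open. For queries that arrive in batches we obtain the amortized bound $\tilde O(d/(\epsilon\mu)^{0.814})$.

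The second application is multiplying a kernel matrix by a vector $w$ with error $\epsilon\|w\|_2$ in Euclidean norm. Indyk, Kapralov, Sheth and Wagner (2025) achieve time $\tilde O(dn^{1.89}/\epsilon^2)$, assuming that the entries of the matrix sum to $O(n)$. We remove the assumption and lower both exponents.

The third application is kernel ridge regression, or equivalently the posterior mean of a Gaussian process. Known methods take time $\tilde O(nd_\lambda^2)$ (Musco and Musco, 2017) or $\tilde O(n^2+d_\lambda^\omega)$ (Dereziński, Musco and Yang, 2025). Here $d_\lambda$ is the effective dimension and $\omega$ is the matrix multiplication exponent. For constant regularization $\lambda$, the effective dimension can be of order $n$. Algorithms that only inspect matrix entries then need $\Omega(n^2)$ of them, under a closely related error measure (Fernández, Woodruff and Yasuda, 2019). By working with the coordinates of the points, we obtain time $\tilde O(dn^{1.914})$ on every input.

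Several ingredients are borrowed. Correcting a crude approximation on a random sample is the classical control variate method. Meyer, Musco, Musco and Woodruff (2021) and Gopalan, Meka, Raghavendra, Singhal and Wigderson (2025) use such corrections to turn $1/\epsilon^2$ into $1/\epsilon$. Evaluating sums of product features by fast matrix multiplication appears in Nüsken and Ziegler (2004) and in Karppa, Kaski and Kohonen (2018). Truncating a tensor one factor at a time is the tensor-train method of Oseledets (2011). Our new step keeps what each truncation discards and multiplies it by a random sketch of the remaining factors. This gives the accuracy of $r^2$ independent features using only products of $r\times r$ matrices.

Batching is essential to this approach. In Section 3.1 we give a separate and simple result for single queries to the Laplacian kernel.

## 2 Surrogates and Kernel Sums

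We count operations on real numbers. Arithmetic, comparisons, rounding, elementary functions, and uniform or Gaussian samples have unit cost. The notation $\tilde O$ hides factors polylogarithmic in the problem parameters and in the inverse failure probability $1/\delta$. Queries do not depend on the randomness of the algorithm, and $\epsilon\le1/2$. For complex vectors we write $\langle a,b\rangle=b^*a$.

Fix $\omega\in(2,3]$ such that two $r\times r$ matrices can be multiplied in $O(r^\omega)$ operations, and set
$$\gamma=\frac{2(\omega-1)}{\omega+1}.$$
One may take $\omega=2.372$ (Alman et al., 2025), which gives $\gamma<0.814$. Strassen's algorithm already gives $\gamma<0.95$.

The positive and negative parts of $w$ can be handled separately. We therefore assume in the proofs that $w$ is a probability distribution.

### 2.1 Surrogate Kernels

We will replace $K$ by a function whose sums are cheap, and repair the difference on a sample.

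**Definition 1 (Surrogate).** A surrogate for $K$ is a random function $\tilde K$. Its error at a query $q$ is
$$\Delta(q)=\mathbb E\sum_i w_i\,|K(x_i,q)-\tilde K(x_i,q)|^2 .$$

**Fact 2.** Let $\hat w$ be the empirical distribution of $m$ independent draws from $w$, independent of $\tilde K$. Define
$$\hat F(q)=\sum_i\hat w_iK(x_i,q)+\sum_i(w_i-\hat w_i)\tilde K(x_i,q).\tag{1}$$
Then $\mathbb E|\hat F(q)-F(q)|^2\le\Delta(q)/m$.

*Proof.* We have $\hat F(q)-F(q)=\sum_i(\hat w_i-w_i)(K-\tilde K)(x_i,q)$. Given $\tilde K$, this is an average of $m$ independent centered variables. Each has variance at most $\sum_iw_i|(K-\tilde K)(x_i,q)|^2$. ∎

It suffices to arrange $\Delta(q)/m\le\epsilon^2/4$. The real part of $\hat F(q)$ is then within $\epsilon$ of $F(q)$ with probability at least $3/4$. The median of $O(\log(n'/\delta))$ independent runs is correct on all of $n'$ queries with probability $1-\delta$.

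For example, $k$ random Fourier features give $\Delta\le1/k$, and $k=m=\lceil2/\epsilon\rceil$ recovers the $1/\epsilon$ bound. To do better, we need a surrogate of error $1/k$ whose sums cost much less than $k$. Its construction uses the following form of the matrix Chernoff bound.

**Fact 3.** Let $u\in\mathbb C^N$ be random with $\|u\|^2\le L$, and let $C=\mathbb Euu^*$. Let $\hat C$ be the average of $uu^*$ over $k$ independent copies. For $0<\tau\le L$,
$$\tfrac12(C+\tau I)\preceq\hat C+\tau I\preceq\tfrac32(C+\tau I)$$
except with probability $2N\exp(-k\tau/(20L))$.

*Proof.* Consider $k$ independent positive semi-definite $N\times N$ matrices with mean $I$ and norm at most $R$. By Theorem 1.1 of Tropp (2012), their average lies between $I/2$ and $3I/2$ except with probability $2N\exp(-k/(10R))$. Apply this to $(C+\tau I)^{-1/2}(uu^*+\tau I)(C+\tau I)^{-1/2}$ with $R=2L/\tau$. ∎

### 2.2 Deflation of Product Kernels

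**Definition 4 (Product Kernel).** A product kernel of length $t$ and width $D$ has the form
$$K(x,q)=\prod_{j=1}^t\langle\psi_j(x),\psi_j(q)\rangle,$$
where each $\psi_j$ maps into the unit ball of $\mathbb C^D$. The tail $K_{>j}$ is the product of the factors after the $j$-th, with $K_{>t}=1$.

**Definition 5 (Tail Sketches).** Tail sketches of variance $V/r$ are independent random maps $y_1,\ldots,y_t$ into $\mathbb C^r$ such that, for all $x$ and $q$, the variable $\langle y_j(x),y_j(q)\rangle$ has mean $K_{>j}(x,q)$ and variance at most $V/r$.

A sketch alone has squared error about $1/r$. If it is multiplied by an exactly known function of mean square $1/r$, the squared error falls to $1/r^2$. We now split $K$ so that every tail is multiplied by such a function.

Let $r\ge2$ be a power of two, and let $v_0(x)=(1,0,\ldots,0)\in\mathbb C^r$. For $j=1,\ldots,t$, first set
$$u_j(x)=v_{j-1}(x)\otimes\psi_j(x)\in\mathbb C^{rD}.$$
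Draw $r$ fresh data points from $w$. Let $U_j$ be an $rD\times r$ matrix whose nonzero columns are an orthonormal basis for the span of their vectors $u_j$. Then set
$$v_j(x)=U_j^*u_j(x),\qquad z_j(x)=u_j(x)-U_jv_j(x).$$
The vector $v_j$ is carried to the next stage, and $z_j$ is set aside.

**Lemma 6.** For all $x$ and $q$,
$$K(x,q)=\langle v_t(x),v_t(q)\rangle+\sum_{j=1}^t\langle z_j(x),z_j(q)\rangle\,K_{>j}(x,q).\tag{2}$$
Moreover, for every $q$,
$$\mathbb E\sum_iw_i\sum_{j=1}^t|\langle z_j(x_i),z_j(q)\rangle|^2\le\frac{21\ln(2tDr^2)}{r}.\tag{3}$$

*Proof.* The matrix $U_jU_j^*$ is an orthogonal projection. Hence
$$\langle v_{j-1}(x),v_{j-1}(q)\rangle\langle\psi_j(x),\psi_j(q)\rangle=\langle v_j(x),v_j(q)\rangle+\langle z_j(x),z_j(q)\rangle .$$
Multiply by $K_{>j}(x,q)$ and sum over $j$. The terms in $v$ telescope, which gives (2). Taking $x=q$ in the same identity gives $\|v_j\|^2+\|z_j\|^2=\|u_j\|^2\le\|v_{j-1}\|^2$. Consequently, at every point,
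$$\|u_j\|\le1\qquad\text{and}\qquad\sum_j\|z_j\|^2\le1.\tag{4}$$
In particular, the double sum in (3) never exceeds $1$.

Let $\tau=20\ln(2tDr^2)/r$. If $\tau>1$ there is nothing more to prove. Otherwise, condition on the stages before $j$, and apply Fact 3 to $C_j=\sum_iw_iu_j(x_i)u_j(x_i)^*$ and the $r$ points drawn at stage $j$. Its conclusion fails with probability at most $1/(tr)$.

Suppose the conclusion holds. The vector $z=z_j(q)$ is orthogonal to all the sampled vectors, so $z^*\hat C_jz=0$. The lower bound in Fact 3 then gives $z^*C_jz\le\tau\|z\|^2$. Also $\langle z_j(x_i),z\rangle=\langle u_j(x_i),z\rangle$. Therefore
$$\sum_iw_i|\langle z_j(x_i),z_j(q)\rangle|^2\le\tau\|z_j(q)\|^2 .$$
If this holds at every stage, the double sum is at most $\tau$ by (4). Its expectation is thus at most $\tau+1/r$, which proves (3). ∎

### 2.3 Batched Evaluation

Our surrogate replaces each tail in (2) by its sketch, drawn independently of the matrices $U_j$:
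$$\tilde K(x,q)=\langle v_t(x),v_t(q)\rangle+\sum_{j=1}^t\langle z_j(x),z_j(q)\rangle\langle y_j(x),y_j(q)\rangle.\tag{5}$$

> **Algorithm 1: Summing the surrogate**
>
> **Input:** points $x_i$, distribution $w$, coefficients $c\in\mathbb R^n$, and queries.
>
> 1. For $j=1,\ldots,t$, construct $U_j$, compute $v_j$ and $z_j$ on the data, and store $T_j=\sum_ic_i\,z_j(x_i)\,y_j(x_i)^{\top}$.
> 2. Store $T_0=\sum_ic_iv_t(x_i)$.
> 3. For each query $q$, output $v_t(q)^*T_0+\sum_{j=1}^tz_j(q)^*\,T_j\,\overline{y_j(q)}$.

**Theorem 7.** The surrogate (5) has error at most $21V\ln(2tDr^2)/r^2$ at every query. Algorithm 1 outputs $\sum_ic_i\tilde K(x_i,q)$. Apart from evaluating the maps $\psi_j$ and $y_j$, it spends time $\tilde O(tDr^\omega)$ on each block of $r$ data points or $r$ queries.

*Proof.* Subtracting (2) from (5) gives
$$\tilde K(x,q)-K(x,q)=\sum_j\langle z_j(x),z_j(q)\rangle\big(\langle y_j(x),y_j(q)\rangle-K_{>j}(x,q)\big).$$
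Given the matrices $U_j$, the summands are independent and centered. The mean square is therefore at most $(V/r)\sum_j|\langle z_j(x),z_j(q)\rangle|^2$, and (3) gives the error bound. The output formula follows by expanding $T_j$.

For the running time, arrange the vectors of a block as the columns of a matrix. Forming the vectors $u_j$ costs $O(Dr^2)$. Computing $v_j$ and $z_j$ takes one multiplication by $U_j^*$ and one by $U_j$. A data block contributes to $T_j$ the product of an $rD\times r$ matrix and an $r\times r$ matrix. A query block needs the product of $T_j$ and an $r\times r$ matrix, followed by $r$ inner products of length $rD$. Each of these steps costs $O(Dr^\omega)$.

It remains to construct $U_j$. To orthonormalize $k\le r$ vectors, orthonormalize the first half, project the second half away from it, and orthonormalize the result. A single vector is normalized unless it is zero. The projection costs $O(rDk^{\omega-1})$. Since $\omega>2$, the whole recursion costs $O(Dr^\omega)$. ∎

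## 3 Sums of Gaussians and of Analytic Functions

We now apply Theorem 7 to specific kernels. The Gaussian is a product over coordinates, but on a long interval even one coordinate has large approximate rank. We therefore split each coordinate into logarithmically many scales.

**Lemma 8.** Let $x_1,\ldots,x_n\in\mathbb R^d$ and $0<\eta\le1/2$. There are a map $\phi:\mathbb R^d\to\mathbb R^d$ and independent random vectors $\xi_1,\ldots,\xi_t$ such that, for every $i$ and every $q\in\mathbb R^d$,
$$\Big|e^{-\|x_i-q\|^2}-\prod_{j=1}^t\mathbb E\,e^{\mathrm i\langle\xi_j,\phi(x_i)-\phi(q)\rangle}\Big|\le\eta .$$
Here $t=O(d\log(nd/\eta))$, and each $\xi_j$ takes $D=O(\log(nd/\eta))$ values, all on one coordinate axis. The construction takes time $\tilde O(nd)$, and evaluating $\phi$ takes time $\tilde O(d)$.

*Proof.* Set $J=\lceil\log_2(4nd/\eta)\rceil$, $\theta=\eta/(4dJ)$ and $a=\sqrt{\ln(1/\theta)}$.

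We first shorten the axes. Let $\phi(q)_l$ be the length of
$$(-\infty,q_l]\cap\bigcup_i[x_{il}-a,\;x_{il}+a].$$
After sorting, this is computed by binary search. If $\|x_i-q\|_\infty\le a$, then $\phi(x_i)-\phi(q)=x_i-q$. Otherwise both differences have a coordinate of magnitude at least $a$, and both kernel values lie in $[0,\theta]$. So applying $\phi$ changes the kernel by at most $\theta$. Afterwards, all coordinate differences have magnitude at most $2an$.

Next we treat a single scale. Let $\xi$ range over the multiples of $\pi/(2a)$ in $[-4a,4a]$, with probabilities proportional to $e^{-\xi^2/4}$. It takes $O(a^2)$ values. We claim that $g(s)=\mathbb Ee^{\mathrm i\xi s}$ satisfies
$$|g(s)-e^{-s^2}|\le\theta\qquad\text{for }|s|\le2a.\tag{6}$$
Without the restriction to $[-4a,4a]$, Poisson summation shows that the characteristic function is $h(s)/h(0)$, where $h(s)=\sum_{k\in\mathbb Z}e^{-(s-4ak)^2}$. For $|s|\le2a$, the terms with $k\ne0$ sum to at most $3\theta^4$. Hence $h(s)/h(0)$ is within $3\theta^4$ of $e^{-s^2}$. The restriction removes probability at most $2\theta^4$, because $e^{-(b+c)^2/4}\le\theta^4e^{-c^2/4}$ for $b\ge4a$ and $c\ge0$. It therefore changes the characteristic function by at most $4\theta^4$. As $7\theta^4\le\theta$, this proves (6).

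Now let $G(s)=\prod_{j=1}^Jg(\sqrt3\,s/2^j)$. Fix $|s|\le2an$ and write $s_j=\sqrt3|s|/2^j$, so that $s_J\le2a$.

- If $s_1\le2a$, then (6) applies to every factor. Since $\sum_js_j^2=(1-4^{-J})s^2$, we get $|G(s)-e^{-s^2}|\le J\theta+4^{-J}$.
- If $s_1>2a$, then some $s_j$ lies in $(a,2a]$. That factor has modulus at most $2\theta$, and the others have modulus at most $1$. Also $e^{-s^2}\le\theta$, so the error is at most $3\theta$.

In both cases the error is at most $\eta/(2d)$. On each axis, place independent copies of $\sqrt3\,\xi/2^j$ for $j=1,\ldots,J$. These are the $t=dJ$ vectors of the lemma. The errors of the $d$ coordinates add, and the total is at most $\eta/2+\theta\le\eta$. ∎

**Theorem 9.** Let $K$ be the Gaussian kernel. For any $n$ points in $\mathbb R^d$, any $w\in\mathbb R^n$ and any $n'$ queries, all the sums $F(q)$ can be computed to within $\epsilon\|w\|_1$, with probability $1-\delta$, in time
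$$\tilde O\big((n+n')\,d\,\epsilon^{-\gamma}\big).$$
The data can be processed before the queries are known. The queries can then be answered in batches of size $\tilde O(\epsilon^{-2/(\omega+1)})$.

*Proof.* Let $r$ be a power of two that exceeds $\epsilon^{-2/(\omega+1)}$ by a sufficiently large polylogarithmic factor. Then $r^{\omega-1}=\tilde O(\epsilon^{-\gamma})$. If $n<r$, direct evaluation is fast enough. Otherwise it suffices to compute (1) in time $\tilde O(dr^\omega)$ per block of $r$ data points or queries, with mean squared error at most $\epsilon^2/4$.

Suppose first that $d\le r$. Apply Lemma 8 with $\eta=1/r$. The product in that lemma is a product kernel $K'$, with unit vectors
$$\psi_j(x)=\Big(\sqrt{\Pr[\xi_j=\xi]}\;e^{\mathrm i\langle\xi,\phi(x)\rangle}\Big)_{\xi}.$$
For each $j$, draw fresh independent copies $\zeta_{j,1},\ldots,\zeta_{j,r}$ of $\xi_{j+1}+\cdots+\xi_t$, and set
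$$y_j(x)=r^{-1/2}\big(e^{\mathrm i\langle\zeta_{j,l},\phi(x)\rangle}\big)_{l\le r}.$$
These are tail sketches of variance $1/r$. Drawing them costs $\tilde O(d^2r)\le\tilde O(dr^2)$. Evaluating one $y_j$ on a block takes one product of an $r\times d$ matrix and a $d\times r$ matrix, at cost $O(r^\omega)$.

Theorem 7 gives a surrogate for $K'$ with error $\tilde O(r^{-2})$. Since $|K(x_i,q)-K'(x_i,q)|\le1/r$, its error as a surrogate for $K$ is also $\tilde O(r^{-2})$. Take $m=\lceil r^{\omega-1}\rceil$ in Fact 2. The mean squared error is $\tilde O(r^{-\omega-1})$, which is at most $\epsilon^2/4$ by the choice of $r$. The first sum in (1) costs $O(dm)$ per query. The second is computed by Algorithm 1 with $c=w-\hat w$. As $tD=\tilde O(d)$, both fit the budget.

Suppose now that $d>r$. Take $k=m=\lceil2/\epsilon\rceil=O(r^2)$ and use the surrogate $k^{-1}\sum_{l\le k}e^{\mathrm i\langle\zeta_l,x-q\rangle}$, with independent $\zeta_l\sim N(0,2I)$. Its error is at most $1/k$, so Fact 2 gives the required accuracy. Each block needs its inner products with $O(r^2)$ fixed vectors in $\mathbb R^d$, namely the frequencies and the sampled points. This takes $O(d)$ products of $r\times r$ matrices. The remaining work is $O(r^3+dr)=O(dr^2)$. ∎

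The next two corollaries follow by running Theorem 9 with accuracy $\epsilon\mu$ and $\epsilon/n$, respectively. The second uses $\|w\|_1\le\sqrt n\|w\|_2$.

**Corollary 10.** Gaussian kernel densities with $F(q)\ge\mu$ can be estimated to relative error $\epsilon$ in amortized time $\tilde O(d/(\epsilon\mu)^{0.814})$ per query, in batches of size $\tilde O((\epsilon\mu)^{-0.6})$.

**Corollary 11.** Let $K$ be the $n\times n$ matrix with entries $\exp(-\|q_j-x_i\|^2)$. For any $w\in\mathbb R^n$, a vector $y$ with $\|y-Kw\|_2\le\epsilon\|w\|_2$ can be computed with probability $1-\delta$ in time $\tilde O(dn^{1.814}\epsilon^{-0.814})$.

Corollary 11 is accurate enough to drive a preconditioned iterative solver. This gives the following theorem, which is proved in Appendix A.

**Theorem 12.** Let $K$ be the Gaussian kernel matrix of $n$ points in $\mathbb R^d$. Let $b\in\mathbb R^n$, $0<\lambda\le n$ and $\bar\lambda=\min(\lambda,1)$. A vector $\alpha$ with
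$$\|(K+\lambda I)\alpha-b\|_2\le\epsilon\|b\|_2$$
can be computed with probability $1-\delta$ in time $\tilde O(dn^{1.914}\,\bar\lambda^{-1.314}\epsilon^{-0.814})$.

Thus $\alpha$ is the exact ridge solution for labels within $\epsilon\|b\|_2$ of $b$. The fitted values $K\alpha$ are also within $\epsilon\|b\|_2$ of the exact ones, because $\|K(K+\lambda I)^{-1}\|\le1$.

Larger blocks improve the exponent in Theorem 9.

**Theorem 13.** For every fixed $\eta\in(0,1]$ there is a constant $C$ such that, whenever $n+n'\ge\epsilon^{-C}$, the sums in Theorem 9 can be computed in time $\tilde O((n+n')\,d\,\epsilon^{-2/3-\eta})$.

*Proof.* By Lotti and Romani (1983), there is an integer $\kappa\ge2$ for which a matrix product with dimensions $r,r,r^\kappa$, in any order, costs $O(r^{\kappa+1+\eta})$. Repeat the proof of Theorem 9 with blocks of $r^\kappa$ points. Each matrix product now costs $O(r^{1+\eta})$ per point. The costs of orthonormalization and of drawing the sketches are at most the cost of one block. Choose $r^{3+\eta}$ to exceed $\epsilon^{-2}$ by a polylogarithmic factor. When $d\le r$, take $m=\lceil r^{1+\eta}\rceil$. When $d>r$, the required bound $1/\epsilon=O(r^2)$ still holds. In both cases the cost per point is $\tilde O(dr^{1+\eta})\le\tilde O(d\epsilon^{-2/3-\eta})$. Taking $C=\kappa$ pays for incomplete blocks. ∎

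We turn to other kernels. In the next two statements, constants may depend on the kernel.

**Corollary 14.** The running time of Theorem 9 holds for $K(x,q)=\int e^{-s\|x-q\|^2}d\nu(s)$, where $\nu$ is a probability measure on $(0,\infty)$ with $\int(s^c+s^{-c})\,d\nu<\infty$ for some $c>0$. The algorithm uses a precomputed quadrature rule that depends only on $\nu$ and $\epsilon$.

*Proof.* By Markov's inequality, $O(\log(1/\epsilon))$ disjoint intervals $[s_0,2s_0)$ carry all but $\epsilon/4$ of the mass. On one such interval, expand $s\mapsto e^{-su}$ around $2s_0$. For every $u\ge0$, the remainder after $k$ terms lies between $0$ and
$$e^{-2s_0u}\sum_{l\ge k}\frac{(s_0u)^l}{l!}\le2^{-k}.$$
Take $k=\lceil\log_2(4/\epsilon)\rceil$. By Carathéodory's theorem, $\nu$ can be replaced on each interval by at most $k$ atoms with the same moments of order below $k$. This approximates $K$ within $\epsilon/2$ by $O(\log^2(1/\epsilon))$ Gaussians, with nonnegative coefficients of sum at most $1$. Apply Theorem 9 to each with accuracy $\epsilon/2$. ∎

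This covers $\exp(-\|x-q\|_2)$ and the other Matérn kernels, where $\nu$ is an inverse gamma distribution. It also covers the rational quadratic kernels, where $\nu$ is a gamma distribution.

Karnin and Liberty (2019) obtained coresets of size $O(\sqrt d/\epsilon)$ for analytic functions of the dot product, by reducing them to tensor powers. We use the same reduction, since a tensor power is a product kernel.

**Theorem 15.** Let $f(s)=\sum_k\alpha_ks^k$ have radius of convergence greater than $1$. The running time of Theorem 9 holds for $K(x,q)=f(\langle x,q\rangle)$ on the unit ball. In particular, it holds for the logistic loss and the sigmoid.

*Proof.* Truncating at degree $O(\log(1/\epsilon))$ introduces error at most $\epsilon/2$. It then suffices to sum each remaining power $\langle x,q\rangle^k$ with accuracy $\epsilon/(2\sum_l|\alpha_l|)$. This power is a product kernel of length $k$ and width $d$.

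For its tails we use a recursive Gaussian sketch, as in Ahle et al. (2020) and Rakhshan and Rabusseau (2020). Let $h_0$ be a fixed unit vector in $\mathbb R^r$, and let $h_l(x)=G_l(h_{l-1}(x)\otimes x)$. Here the $G_l$ are independent $r\times rd$ matrices with independent $N(0,1/r)$ entries. For fixed $a$ and $b$, the variable $\langle G_la,G_lb\rangle$ has mean $\langle a,b\rangle$ and variance at most $(\|a\|^4+\|b\|^4)/r$. Also $\mathbb E\|G_la\|^4=(1+2/r)\|a\|^4$.

It follows that $\langle h_l(x),h_l(q)\rangle$ has mean $\langle x,q\rangle^l$, and that step $l$ increases its variance by at most $(2/r)(1+2/r)^{l-1}$. For $l\le k\le r/2$, the variance is at most $(1+2/r)^k-1\le4k/r$.

Let each $y_j$ be an independent copy of $h_{k-j}$. Evaluating all of them on a block costs $O(k^2dr^\omega)$. Now apply Theorem 7 and Fact 2, with $r$ as in Theorem 9 and $m=\lceil r^{\omega-1}\rceil$. ∎

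### 3.1 Towards Single Queries

The results above gain by sharing matrix products among queries. For the Laplacian kernel $K(x,q)=\exp(-\|x-q\|_1)$, Fact 2 alone gives a query time that is linear in $1/\epsilon$ and sublinear in $1/\mu$. It needs neither batches nor fast matrix multiplication. It saves a factor $1/\epsilon$ over the query time of Backurs, Indyk and Wagner (2019).

**Theorem 16.** Let $K$ be the Laplacian kernel and let $w$ be a probability distribution. After preprocessing in time $\tilde O(nd/(\epsilon\sqrt\mu))$, any single query with $F(q)\ge\mu$ can be answered with relative error $\epsilon$, with probability $1-\delta$, in time $\tilde O(d/(\epsilon\sqrt\mu))$.

*Proof.* We use the random grids of Rahimi and Recht (2007). On each axis, independently choose a spacing $p$ with density $pe^{-p}$ and a uniform shift. Two numbers at distance $s$ share a cell with probability $\int_s^\infty(p-s)e^{-p}dp=e^{-s}$. Hence $x$ and $q$ share a grid cell with probability $K(x,q)$.

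Let $\tilde K(x,q)$ be the fraction of $k$ independent grids in which they do so. Then $\Delta(q)\le F(q)/k$. Take $k=m=\lceil2/(\epsilon\sqrt\mu)\rceil$. By Fact 2, the mean squared error is at most $\epsilon^2\mu F(q)/4\le\epsilon^2F(q)^2/4$. Store the total of $w_i-\hat w_i$ in each occupied cell. Evaluating (1) then takes $m$ kernel evaluations and $k$ lookups. ∎

**Note.** We do not obtain such a bound for a single Gaussian query, and that version of the problem remains open. We also prove no lower bound matching the exponent $2/3$. All our bounds count real operations, and we have not analyzed finite precision.

## References

- A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. CCC, 2022.
- T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff and A. Zandieh. Oblivious sketching of high-degree polynomial kernels. SODA, 2020.
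- J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu and R. Zhou. More asymmetry yields faster matrix multiplication. SODA, 2025.
- H. Avron, K. Clarkson and D. Woodruff. Faster kernel ridge regression using sketching and preconditioning. SIAM J. Matrix Anal. Appl., 2017.
- A. Backurs, P. Indyk and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. NeurIPS, 2017.
- A. Backurs, P. Indyk and T. Wagner. Space and time efficient kernel density estimation in high dimensions. NeurIPS, 2019.
- M. Charikar, M. Kapralov, N. Nouri and P. Siminelakis. Kernel density estimation through density constrained near neighbor search. FOCS, 2020.
- M. Charikar, M. Kapralov and E. Waingarten. A quasi-Monte Carlo data structure for smooth kernel evaluations. SODA, 2024.
- M. Charikar and P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. FOCS, 2017.
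- M. Dereziński, C. Musco and J. Yang. Faster linear systems and matrix norm approximation via multi-level sketched preconditioning. SODA, 2025.
- M. Fernández, D. Woodruff and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. ICML, 2019.
- P. Gopalan, R. Meka, P. Raghavendra, M. Singhal and A. Wigderson. The communication complexity of distributed estimation. Preprint, 2025.
- L. Greengard and J. Strain. The fast Gauss transform. SIAM J. Sci. Stat. Comput., 1991.
- P. Indyk, M. Kapralov, K. Sheth and T. Wagner. Improved algorithms for kernel matrix-vector multiplication under sparsity assumptions. ICLR, 2025.
- Z. Karnin and E. Liberty. Discrepancy, coresets, and sketches in machine learning. COLT, 2019.
- M. Karppa, P. Kaski and J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. ACM Trans. Algorithms, 2018.
- G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. Theoret. Comput. Sci., 1983.
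- S. Mahabadi, S. Silwal and T. Wagner. Random Fourier features in near-linear time. arXiv:2610.14751, 2026.
- R. Meyer, C. Musco, C. Musco and D. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA, 2021.
- C. Musco and C. Musco. Recursive sampling for the Nyström method. NeurIPS, 2017.
- M. Nüsken and M. Ziegler. Fast multipoint evaluation of bivariate polynomials. ESA, 2004.
- I. Oseledets. Tensor-train decomposition. SIAM J. Sci. Comput., 2011.
- J. Phillips and W. M. Tai. Near-optimal coresets of kernel density estimates. Discrete Comput. Geom., 2020.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. USSR Comput. Math. Math. Phys., 1964.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.
- B. Rakhshan and G. Rabusseau. Tensorized random projections. AISTATS, 2020.
- V. Simoncini and D. Szyld. Theory of inexact Krylov subspace methods and applications to scientific computing. SIAM J. Sci. Comput., 2003.
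- J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Proofs for Section 3, Kernel Ridge Regression

The solver needs a preconditioner and an iteration that tolerates approximate products. We precondition with random features, following Avron, Clarkson and Woodruff (2017). We invert the preconditioner through a second sample, in the manner of Dereziński, Musco and Yang (2025). Throughout, vector norms are Euclidean and $\tau=\max(\lambda,n^{1/5})$. Note that $0\preceq K\preceq nI$ and $\tau\le n$.

**Lemma 17.** In time $\tilde O(dn^2/\tau+(n/\tau)^\omega)$ one can construct a symmetric operator $P$ that, with probability $1-\delta/2$, satisfies
$$\tfrac29(K+\tau I)^{-1}\preceq P\preceq(K+\tau I)^{-1}.$$
Applying $P$ to a vector takes time $\tilde O(n^2/\tau)$.

*Proof.* Let $\zeta\sim N(0,2I)$, and let $\varphi$ be uniform in $[0,2\pi]$. The vector $u=(\sqrt2\cos(\langle\zeta,x_i\rangle+\varphi))_{i\le n}$ has $\mathbb Euu^\top=K$ and $\|u\|^2\le2n$. Let the columns of $Z$ be $k$ independent copies of $u/\sqrt k$. For a suitable $k=\tilde O(n/\tau)$, Fact 3 gives
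$$\tfrac23(K+\tau I)^{-1}\preceq(ZZ^\top+\tau I)^{-1}\preceq2(K+\tau I)^{-1}.\tag{7}$$

Let $H=Z^\top Z+\tau I$. A uniformly random row of $\sqrt nZ$ has second moment matrix $Z^\top Z$ and squared norm at most $2n$. By Fact 3 again, $k$ such rows give a matrix $\hat H$ with $H/2\preceq\hat H\preceq3H/2$. We form and invert $\hat H$ in time $O(k^\omega)$.

Choose $\ell=O(\log(2n))$ with $(2/3)^\ell\le\tau/(2n)$, and define
$$G=\tfrac12\sum_{l<\ell}\big(I-\tfrac12\hat H^{-1}H\big)^l\hat H^{-1}.$$
Then $H^{1/2}GH^{1/2}=I-(I-\frac12H^{1/2}\hat H^{-1}H^{1/2})^\ell$. So $G$ is symmetric, and $0\preceq H^{-1}-G\preceq(2/3)^\ell H^{-1}$.

Put $P=(I-ZGZ^\top)/(3\tau)$. By the Woodbury identity and $ZH^{-1}Z^\top\preceq I$,
$$0\preceq3P-(ZZ^\top+\tau I)^{-1}=\tau^{-1}Z(H^{-1}-G)Z^\top\preceq\frac{I}{2n}\preceq(K+\tau I)^{-1}.$$
Together with (7), this gives the stated bounds. The matrices $H$ and $G$ are never formed. Applying $P$ takes $O(\ell)$ multiplications of a vector by $Z$, $Z^\top$ and $\hat H^{-1}$. ∎

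We now run the heavy ball method (Polyak, 1964). As in inexact Krylov methods (Simoncini and Szyld, 2003), we update the residual recursively and bound its drift from the true residual.

**Theorem 12 (restated).** A vector $\alpha$ with $\|(K+\lambda I)\alpha-b\|\le\epsilon\|b\|$ can be computed with probability $1-\delta$ in time $\tilde O(dn^{1.914}\bar\lambda^{-1.314}\epsilon^{-0.814})$.

*Proof.* Set
$$A=K+\lambda I,\qquad\sigma=1-\tfrac15\sqrt{\lambda/\tau},\qquad\rho=\sigma^2,\qquad\eta=\epsilon\bar\lambda/100 .$$
Start from $\alpha_0=0$, $f_0=b$ and $p_{-1}=0$, and iterate
$$p_s=\rho^2p_{s-1}+Pf_s,\qquad\alpha_{s+1}=\alpha_s+p_s,\qquad f_{s+1}=f_s-(Ap_s+e_s).$$
Here $e_s$ is the error made in computing $Kp_s$ by Corollary 11, with accuracy $\eta$ and fresh randomness. We run $S$ steps, with $S$ chosen below. By a union bound, with probability $1-\delta$ the conclusion of Lemma 17 holds and $\|e_s\|\le\eta\|p_s\|$ for all $s<S$.

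Eliminating $f_s$ gives $p_0=Pb$ and
$$p_{s+1}=\big((1+\rho^2)I-PA\big)p_s-\rho^2p_{s-1}-Pe_s .$$
Define polynomials by $g_{-1}=0$, $g_0=1$ and $g_{l+1}(\beta)=(1+\rho^2-\beta)g_l(\beta)-\rho^2g_{l-1}(\beta)$. By induction,
$$p_s=g_s(PA)Pb-\sum_{l<s}g_{s-1-l}(PA)Pe_l.\tag{8}$$

We have $A\preceq K+\tau I\preceq(\tau/\lambda)A$. By Lemma 17, the spectrum of $P^{1/2}AP^{1/2}$ therefore lies in $[2\lambda/(9\tau),1]$. This interval is contained in $[(1-\rho)^2,(1+\rho)^2]$, because $(1-\rho)^2\le4\lambda/(25\tau)$. For $\beta$ in the spectrum we can thus write $1+\rho^2-\beta=2\rho\cos\vartheta$, which gives
$$|g_l(\beta)|=\rho^l\left|\frac{\sin((l+1)\vartheta)}{\sin\vartheta}\right|\le(l+1)\rho^l .$$
Now $g_l(PA)P=P^{1/2}g_l(P^{1/2}AP^{1/2})P^{1/2}$ and $\|P\|\le1/\tau$. Hence
$$\sum_{l\ge0}\sigma^{-l}\|g_l(PA)P\|\le\frac1\tau\sum_{l\ge0}(l+1)\sigma^l=\frac{25}{\lambda}.$$

Let $M=\sum_{s=0}^S\sigma^{-s}\|p_s\|$. Summing the norms in (8) with these weights gives
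$$M\le\frac{25}{\lambda}\Big(\|b\|+\frac{\eta M}{\sigma}\Big).$$
Since $\sigma\ge4/5$ and $\eta\le\lambda/100$, it follows that $M\le50\|b\|/\lambda$.

The true residual is $b-A\alpha_S=f_S+\sum_{s<S}e_s$. The sum of the errors has norm at most $\eta M\le\epsilon\|b\|/2$. For the first term, we have $f_S=P^{-1}(p_S-\rho^2p_{S-1})$ and $\|P^{-1}\|\le9n$. Thus $\|f_S\|\le9n\sigma^{S-1}M$. This is at most $\epsilon\|b\|/2$ for some
$$S=\tilde O\big(\sqrt{\tau/\lambda}\big)\le\tilde O\big(n^{0.1}\bar\lambda^{-1/2}\big).$$

With $\omega=2.372$, the preconditioner costs $\tilde O(dn^{1.8}+n^{1.898})$ to construct. Each step costs $\tilde O(dn^{1.814}(\epsilon\bar\lambda)^{-0.814})$ for the kernel product and $\tilde O(n^{1.8})$ for applying $P$. Multiplying by $S$ gives the claimed running time. ∎
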